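# Minimax Regret Treatment Choice with Covariates and Sequential Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies minimax regret choice between two treatments with bounded outcomes, a covariate that takes $K$ values, and no cross-covariate restrictions. The decision maker recruits $N$ subjects one at a time and chooses each subject's covariate value and treatment in light of earlier outcomes. Stoye's (2009) analysis of covariates excludes such designs. There are three findings. (i) For every $K$ and $N$, some minimax regret procedure makes the final decisions separately across covariate values. (ii) If the covariate is uniformly distributed and $K$ exceeds an absolute constant, which is not computed, then one explicit procedure is exactly minimax regret at every sample size. It always recruits where the evidence is closest to a tie. (iii) For general covariate distributions with many cells, all well sampled and none dominant, a weighted version is asymptotically optimal. In that limit, it matches the best fixed stratification with about 60% of the subjects.

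**Keywords:** Minimax regret, treatment choice, covariates, sequential design, finite sample theory.

**JEL classification codes:** C44, C90.

## 1 Introduction

This paper asks whom an experiment should enroll if its purpose is to choose a treatment for each of $K$ covariate cells, or strata. The starting point is Stoye (2009). His proposition 1 gives exact minimax regret rules for a single stratum. His proposition 3 shows that, absent cross-covariate restrictions, it is optimal to apply such rules stratum by stratum. That result takes the sample design as given and requires it to be nonsequential. I drop this requirement and optimize over the design together with the treatment rule.

The requirement matters. If three subjects are reserved for a stratum and the first two point to the same treatment, the third cannot change the decision and would be more useful elsewhere. But once subjects are reallocated in this way, regret in each stratum depends on the treatment effects in all others. The problem no longer splits into conditional problems, and Nature may be able to use some strata to absorb the sample. The main result (proposition 2) solves the coupled problem exactly, for every sample size, when the strata are equally large and sufficiently numerous.

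Earlier work on optimal stratification fixes the cell sizes in advance (Manski 2004, Stoye 2009, Manski and Tetenov 2016, Hu et al. 2024). The exact extensions of Stoye's results to restricted covariate effects (Stoye 2012) and to many treatments (Chen and Guggenberger 2025) also concern nonsequential samples. Schlag (2006) shows that within one population and for a given sample size, nothing is gained by assigning *treatments* sequentially. Maurice (1957), DeGroot (1960), and Adusumilli (2022) study minimax stopping for one population with costly observations, in Gaussian models or in diffusion limits.

The problem is also related to thresholding bandits (Locatelli et al. 2016, Tao et al. 2019) and to budget allocation in crowdsourcing (Chen et al. 2015). Regret corresponds to the sum-of-gaps loss of Ouhamma et al. (2021). They bound this loss, and they report simulations in which adaptive algorithms beat nonadaptive benchmarks that know the gaps. To my knowledge, none of these literatures contains an exactly minimax sequential allocation of a fixed sample across strata.

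Section 2 describes the problem and shows that final decisions can still be separated. Section 3 gives the exact solution for many equally large strata, along with bounds for any number of them. Section 4 treats unequal strata asymptotically and measures the gain from sequential recruitment. Section 5 concludes. Proofs are in the appendix.

## 2 Setting the Stage

### 2.1 The Decision Problem

Stratum $k\in\{1,\dots,K\}$ has known population share $p_k>0$. Its potential outcomes $Y_{0k},Y_{1k}\in[0,1]$ have means $\mu_{0k},\mu_{1k}$. Write
$$\Delta_k\equiv\mu_{1k}-\mu_{0k},\qquad \theta_k\equiv|\Delta_k|.$$
A state $s$ is a distribution of all potential outcomes. The state space $\mathcal S$ contains either all distributions on $[0,1]^{2K}$ or all distributions on $\{0,1\}^{2K}$. Every result holds for both.

In each of $N$ periods, the decision maker picks a stratum $k$ and a treatment $t$ and observes an independent realization of $Y_{tk}$. At the end, she picks the probability $\delta_k$ with which stratum $k$ receives treatment 1. All choices may be randomized and may depend on everything observed so far. A complete plan is called a *procedure* and denoted by $\delta$. Its regret, and the value of the problem, are
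$$R(\delta,s)\equiv\sum_k p_k\left(\max\{\Delta_k,0\}-\Delta_k\,\mathbb E\delta_k\right),\qquad R^*(N)\equiv\inf_\delta\sup_{s\in\mathcal S}R(\delta,s).$$

### 2.2 The Game Theoretic Approach

A procedure achieves minimax regret if it is Bayes against a prior whose support consists of states that maximize its regret. The relevant priors are the following. For $\theta\in[0,1]^K$, let $\pi_\theta$ draw $\Delta_k=\pm\theta_k$ with independent fair signs and make outcomes binary with
$$\mu_{1k}=1-\mu_{0k}=(1+\Delta_k)/2.$$

The relevant procedures use two devices found in Schlag (2006) and Stoye (2009). First, an outcome $Y$ is replaced by a success with probability $Y$ and by a failure otherwise. Second, the subject casts a *vote* of $+1$ after a success of treatment 1 or a failure of treatment 0, and of $-1$ otherwise. Let $I_k$ be the current sum of votes in stratum $k$, and call $|I_k|$ its *margin*.

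A *margin procedure* has three features:

- Sample subjects are assigned to treatments by independent fair coins.
- Recruitment may be randomized, but depends on the data only through the history of strata and margins.
- The final decision $\delta_k$ is $1$, $1/2$, or $0$ according as $I_k$ is positive, zero, or negative.

**Proposition 1** *Fix any $K$, $N$, and population shares. For every procedure, there is a margin procedure whose maximal regret is no larger. If the former draws its sequence of strata in advance, the latter can do so from the same distribution. Furthermore, some margin procedure attains $R^*(N)$.*

Thus, Stoye's separation of final decisions survives optimization over sequential designs. Information from other strata is needed only to decide whom to recruit.

## 3 Treatment Choice with Equally Large Strata

### 3.1 The Procedure

Let $p_k=1/K$. Define the margin procedure $\delta^*$ as follows. Draw one ordering of the strata uniformly at random. In round $b=0,1,2,\dots$, go through the strata in this order and recruit from each until its margin reaches $b+1$. Stop when $N$ subjects have been used.

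This procedure always recruits from a stratum whose margin is smallest. It does not use $N$ except to stop.

Its regret can be written in terms of exit times. For $a\in[0,1]$, let $D_b(a)$ be the time at which a random walk started at 0, with steps $\pm1$ of mean $a$, first reaches $\pm b$. Define
$$\rho_b(a)\equiv\frac{a(1-a)^b}{(1+a)^b+(1-a)^b},\qquad g_b(a)\equiv\rho_b(a)-\rho_{b+1}(a),$$
with $\rho_0(a)=a/2$. Then $\rho_b(a)$ is the regret in a stratum with absolute effect $a$ that is sampled until its margin equals $b$. Finally, let
$$r(a,a')\equiv\frac a2-\frac1K\sum_{b\ge0}\sum_{i=0}^{K-1}g_b(a)\Pr\left(D_b(a)+D_{b+1}(a)+D^{(i)}_{b+1}(a')+D^{(K-1-i)}_{b}(a')\le N\right).$$
Here, a superscript $(i)$ denotes a sum of $i$ copies, and all summands are independent. Only finitely many terms are nonzero. The appendix shows that $r(a,a')$ is the regret of $\delta^*$ in a stratum with absolute effect $a$ if all other strata have absolute effect $a'$.

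### 3.2 Optimality and Value of the Decision Problem

**Proposition 2** *Let $p_k=1/K$ for all $k$.*

*(i) For every $K$ and $N$, $\delta^*$ is Bayes against $\pi_{(a,\dots,a)}$ for every $a\in[0,1]$, and*
$$\max_{a\in[0,1]}r(a,a)\le R^*(N)\le\max_{s\in\mathcal S}R(\delta^*,s)\le\max_{a\in[0,1]}r(a,0).$$

*(ii) There is an absolute constant $K_0$ such that, for all $K\ge K_0$ and all $N\geq 0$, $\delta^*$ achieves minimax regret among all procedures and*
$$R^*(N)=\max_{a\in[0,1]}r(a,a).$$
*If $a^*$ attains this maximum, then $\pi_{(a^*,\dots,a^*)}$ is a least favorable prior.*

Part (ii) has no approximation error, and $K_0$ does not depend on $N$. The same procedure is therefore exactly optimal whether there is less than one subject per stratum or there are millions. The value of the problem is a maximum over one variable.

Part (i) bounds the loss from using $\delta^*$ for any given $K$. Its bounds coincide if $N\le K$, where $r(a,a')=a/2-Na^2/(2K)$. They also coincide if $K=1$, where they give the value in Stoye's corollary 1.

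The decision maker's best response follows from a short interchange argument. The difficulty lies with Nature. A stratum with a small effect takes longer to reach each margin, which raises regret everywhere else, so unequal effects are a plausible strategy. The proof rules them out in two stages. It first shows that Nature's optimal effects are small enough for both $\rho_b$ and $\mathbb ED_b$ to be concave at the relevant margins. It then shows that replacing the largest effect and any smaller one by their average strictly raises regret.

## 4 Treatment Choice with Unequal Strata

For general shares, let *task* $(k,b)$ consist of recruiting from stratum $k$ until its margin has risen from $b$ to $b+1$. Let $\delta^*$ carry out the tasks in increasing order of $(b+1)/p_k^{1/3}$, with ties broken by one uniformly random ordering of the strata. With equal shares, this is the procedure of section 3. Define
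$$\|p\|\equiv\Big(\sum_kp_k^{2/3}\Big)^{3/2},\qquad w_k\equiv\frac{p_k^{2/3}}{\sum_ip_i^{2/3}},\qquad \kappa\equiv\max_{u\ge0}\frac{\sqrt{u\tanh u}}{1+e^{2u}}\approx0.1314.$$

**Proposition 3** *Along any sequence of problems with $\max_kw_k\to0$ and $\min_kNw_k\to\infty$, both $R^*(N)$ and $\max_sR(\delta^*,s)$ equal*
$$(\kappa+o(1))\,\|p\|/\sqrt N.$$

For comparison, let $R^{F}(N)$ be the minimax regret among procedures whose cell sizes are deterministic. Let $\kappa_0\equiv\max_{u\ge0}u\Phi(-u)\approx0.1700$, where $\Phi$ is the standard normal distribution function. The constant $\kappa_0$ and the allocation $Nw_k$ are familiar from fixed stratification (see Hu et al. 2024).

**Corollary 1** *Along the same sequences, $R^*(N)/R^F(N)\to\kappa/\kappa_0\approx0.773$.*

Since $(\kappa/\kappa_0)^2\approx0.60$, sequential recruitment saves about 40% of the sample in this limit. The same number appears in Adusumilli's (2022) analysis of a single population, where it measures the saving in *expected* sample size under the least favorable prior. Proposition 3 shows that with many strata, the saving is available under a hard cap on sample size, and that no procedure saves more.

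## 5 Concluding Remarks

This paper extended exact minimax regret analysis with covariates to sequential samples. Final decisions can still be made stratum by stratum. With sufficiently many equally large strata, it is exactly optimal to recruit where the vote is closest, in the order specified by $\delta^*$.

Sequential recruitment does not remove the pathology that Stoye (2009) emphasizes. With equal shares and $N\le K/2$, proposition 2(i) gives $R^*(N)=(1-N/K)/2$. For fixed $N$, this tends to the no-data value as $K$ grows.

The results have limitations. The proof of proposition 2(ii) is by contradiction and gives no numerical value for $K_0$. I do not know whether the conclusion holds for every $K$. For unequal shares, $\delta^*$ is only shown to be asymptotically optimal. Finally, the analysis presumes that each outcome is observed before the next subject is recruited.

## A Proofs

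### Preliminaries

Write $\lambda=\operatorname{artanh}a$ and $\lambda_k=\operatorname{artanh}\theta_k$. Formulas at $a\in\{0,1\}$ are read by continuity.

A given $t$-step path of the walk that ends at $i$ has probability $2^{-t}(1-a^2)^{t/2}e^{\lambda i}$. Hence
$$\Pr(D_b(a)=t)=\Pr(D_b(0)=t)\,(1-a^2)^{t/2}\cosh b\lambda. \tag{1}$$
The likelihood ratio is monotone in $t$, so $D_b(a)$ is stochastically decreasing in $a$. By Wald's identity,
$$m_b(a)\equiv\mathbb ED_b(a)=b\tanh(b\lambda)/a\le b^2.$$

For $a=0$, the expected exit time from any starting point is at most $b^2$. Markov's inequality and the Markov property therefore give $\Pr(D_b(a)>2b^2i)\le2^{-i}$. Thus $D_b(a)/b^2$ has exponential tails and bounded moments, uniformly in $a$ and $b\geq1$.

Also, $\rho_b(a)=a(1-\tanh b\lambda)/2$, so that
$$0\le g_b(a)=\frac{a^2\cosh\lambda}{2\cosh b\lambda\,\cosh(b+1)\lambda}\le\frac{a^2}{2(1+a^2b^2)}\le\frac1{(1+b)^2}. \tag{2}$$
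Finally, (1) sums to one for every parameter value, and $1-a^2=1/\cosh^2\lambda$. It follows that for $\gamma\ge\lambda$,
$$\mathbb E\left(\frac{\cosh\lambda}{\cosh\gamma}\right)^{D_b(a)}=\frac{\cosh b\lambda}{\cosh b\gamma}. \tag{3}$$

**Lemma 1** *Let $\bar a_b=\tan(\pi/(2b))/\sqrt3$ for $b\ge2$, and let $\bar a_0=\bar a_1=\infty$.*

*(i) $D_b(a)$ is distributed as $b+2\sum_{1\le i\le b/2}G_i$, where the $G_i$ are independent and*
$$\Pr(G_i=n)=(1-q_i)q_i^n,\qquad q_i=(1-a^2)\cos^2\varphi_i,\qquad \varphi_i=(2i-1)\pi/(2b).$$

*(ii) If $a\le\bar a_b$, then $m_b''(a)\le0$ and $\rho_b''(a)\le-\frac b3(1-a^2/\bar a_b^2)$.*

*(iii) For $b\ge1$, there is $\hat a_b\le1/2$ with $\hat a_b<\bar a_{b+1}$ such that $\rho_b$ and $\rho_{b+1}$ strictly decrease on $[\hat a_b,1]$.*

*Proof.* (i) This is classical (see Feller 1968, chapter XIV, for the generating function). The function $\cosh b\gamma$ is the Chebyshev polynomial of degree $b$ in $\cosh\gamma$, whose nonzero roots are $\pm\cos\varphi_i$. Factoring it in (3) gives $\mathbb Ez^{D_b(a)}=z^b\prod_i(1-q_i)/(1-q_iz^2)$.

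(ii) The cases $b\le1$ are immediate. For $b\ge2$, put $v_i=a\cot\varphi_i$. By (i),
$$m_b=(b\bmod2)+2\sum_i\frac{\csc^2\varphi_i}{1+v_i^2},\qquad a^2m_b=(b\bmod2)\,a^2+2\sum_i\sec^2\varphi_i\left(1-\frac1{1+v_i^2}\right).$$
The second derivative of $1/(1+v^2)$ is $-2(1-3v^2)/(1+v^2)^3$, and $3v_i^2\le3v_1^2=a^2/\bar a_b^2\le1$. Hence $m_b$ is concave and every term of $a^2m_b$ is convex. Since $\rho_b=a/2-a^2m_b/(2b)$, keeping only the term $i=1$ yields
$$\rho_b''\le-\frac{2(1-3v_1^2)}{b\sin^2\varphi_1\,(1+v_1^2)^3}\le-\frac{8b}{\pi^2}\cdot\frac{27}{64}(1-3v_1^2)\le-\frac b3(1-3v_1^2).$$

(iii) On $(0,1)$, $\rho_b'$ has the sign of $1-a^2-ab(1+\tanh b\lambda)$, which strictly decreases in $a$ and in $b$. Let $\hat a_b$ be its root. Then $\hat a_1=1/2<\bar a_2$, and $\hat a_b<2/(3b)$ because $\tanh(2/3)>1/2$. It remains to note that $\bar a_3=1/3$, and that $\bar a_{b+1}>0.9/(b+1)>2/(3b)$ for $b\ge3$. ∎

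### Proposition 1

In the states supporting $\pi_\theta$, a vote from stratum $k$ has mean $\Delta_k$ whichever treatment is assigned. Let $N_k$ be the number of subjects recruited from stratum $k$. For any procedure, the likelihood ratio of the entire history under $\pi_\theta$ relative to $\pi_0$ is
$$\prod_k(1-\theta_k^2)^{N_k/2}\cosh(\lambda_kI_k). \tag{4}$$
Given the history, the signs drawn by $\pi_\theta$ are independent with means $\tanh(\lambda_kI_k)$. Therefore
$$\int R(\delta,s)\,d\pi_\theta\ge\sum_kp_k\,\mathbb E_{\pi_\theta}\rho_{|I_k|}(\theta_k), \tag{5}$$
with equality for margin procedures.

Given $\delta$, let $\mathcal H_n$ be the history of strata and margins after $n$ periods. Let $\delta'$ be the margin procedure that draws the next stratum from its conditional distribution given $\mathcal H_n$ under $(\delta,\pi_0)$. Under $\pi_0$, each vote is a fair coin given the past and the chosen stratum. Hence $\mathcal H_N$ has the same law under $(\delta,\pi_0)$ and $(\delta',\pi_0)$. Because (4) is a function of $\mathcal H_N$, the same is true under every $\pi_\theta$. If $\delta$ draws its strata in advance, the conditional distribution does not depend on margins, so $\delta'$ recruits as $\delta$ does.

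Under a margin procedure, votes have mean $\Delta_k$ in every state, and reversing all votes in a stratum leaves the margins unchanged. Its regret therefore depends on $s$ only through $\theta$. By (5),
$$R(\delta',s)=\int R(\delta',\cdot)\,d\pi_\theta\le\int R(\delta,\cdot)\,d\pi_\theta\le\sup_{s'}R(\delta,s').$$

Finally, margin procedures are mixtures of the finitely many that recruit deterministically. Maximal regret is continuous in the mixing weights, so its minimum is attained.

### Proposition 2

**Preliminaries.** By (4), margins form a controlled Markov chain under $\pi_\theta$. Recruiting from a stratum with absolute effect $a$ moves its margin from 0 to 1, or from $z\ge1$ to $z\pm1$ with probability
$$\frac{\cosh(z\pm1)\lambda}{2\cosh\lambda\,\cosh z\lambda}.$$
Let $z'$ be the new margin. Since $\sinh(z+1)\lambda+\sinh(z-1)\lambda=2\cosh\lambda\sinh z\lambda$,
$$\mathbb E\rho_{z'}(a)=\rho_z(a)-\tfrac{a^2}{2}\,\mathbb I\{z=0\}. \tag{6}$$

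**Lemma 2** *Let a margin procedure carry out all tasks in a fixed order in which $(k,b)$ precedes $(k,b+1)$. Its regret in stratum $k$ is*
$$r_k(\theta)=\sum_{b\ge0}g_b(\theta_k)\Pr(A_{k,b}>N),\qquad A_{k,b}=D_{b+1}(\theta_k)+\sum_{i=1}^KD_{b_i}(\theta_i).$$
*Here, $b_i$ counts the tasks of stratum $i$ that precede $(k,b)$, so that $b_k=b$. All summands are independent.*

*Proof.* Let $a=\theta_k>0$, the case $a=0$ being trivial. By (5) and (6), $r_k$ equals $a/2$ minus $a^2/2$ times the expected number of subjects recruited from stratum $k$ at margin zero.

Imagine that the procedure runs forever. The number of subjects used before task $(k,b)$ is distributed as $\sum_iD_{b_i}(\theta_i)$. By the strong Markov property, it is independent of the margins during that task.

The task's $t$-th subject is recruited at margin zero if and only if the margin moves from $b$ to 0 in $t-1$ steps without reaching $b+1$. For a symmetric walk, this has probability $\Pr(D_{b+1}(0)=t)$: reverse the path, append a step from $b$ to $b+1$, and account for the two exit points. The transition probabilities above multiply this probability by $(\cosh\lambda)^{-(t-1)}/\cosh b\lambda$. By (1) and (2), the result is
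$$\frac{2g_b(a)}{a^2}\Pr(D_{b+1}(a)=t).$$
Summing over $t$ and $b$ gives $r_k=a/2-\sum_bg_b(a)\Pr(A_{k,b}\le N)$. The claim follows from $\sum_bg_b(a)=a/2$. ∎

In particular, $r_k$ is nonincreasing in $\theta_i$ for $i\ne k$. In the rest of this proof, $r_k$ is averaged over the random order used by $\delta^*$. Averaging over the position of stratum $k$ gives the interpretation of $r(a,a')$ stated in the text.

**(i)** Fix $\pi_{(a,\dots,a)}$. Let $z$ be the vector of margins, and let $P_k$ be the transition operator for recruiting from stratum $k$. These operators commute. By (5) and backward induction, the minimal Bayes regret is $V_N(0)/K$, where
$$V_0(z)=\sum_k\rho_{z_k}(a),\qquad V_{n+1}=\min_kP_kV_n.$$

I claim that $P_iV_n(z)\le P_jV_n(z)$ for all $j$ whenever $z_i=\min_kz_k$. The argument is an interchange of the kind used in stochastic scheduling. For $n=0$, the claim follows from (6). Let $n\ge1$. If $z_j=z_i$, use the symmetry of $V_n$. If $z_j>z_i$, then stratum $i$ still has a smallest margin after one step in stratum $j$. The induction hypothesis gives
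$$P_jV_n(z)=P_jP_iV_{n-1}(z)=P_iP_jV_{n-1}(z)\ge P_iV_n(z).$$
Thus $\delta^*$ is Bayes, with Bayes regret $r(a,a)$. This proves the lower bound. The upper bound follows from $r_k(\theta)\le r(\theta_k,0)$.

**(ii)** Let $Q(\theta)=\sum_kr_k(\theta)$, a continuous and symmetric function on $[0,1]^K$. By (i), it suffices to show that $Q$ has a maximizer with equal coordinates. For $N\le K$, this is clear from $r_k=\theta_k/2-N\theta_k^2/(2K)$.

Suppose that no $K_0$ exists. Then there is a sequence of problems with $K\to\infty$ and $N>K$, and of maximizers $\theta$, such that
$$\theta_1=\max_k\theta_k>\theta_2.$$
Put $\ell=\sqrt{N/K}>1$. All limits are taken along this sequence or a subsequence, and $\ell$ may or may not stay bounded. Positive constants $c,C$ may change from line to line but do not depend on $K$, $N$, or the number $\varepsilon$ introduced below.

*Step 1: The final margin concentrates.* This step applies to any sequence of vectors $\theta$.

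Generate the random order from independent uniform labels. Conditional on stratum $j$ having label $\tau\in[0,1)$, the indicators $\xi_k$ that stratum $k\neq j$ precedes it are independent Bernoulli($\tau$) variables. For $y=b+\tau$, define
$$A_j(y)=D_b(\theta_j)+D_{b+1}(\theta_j)+\sum_{k\ne j}D_{b+\xi_k}(\theta_k).$$
By lemma 2,
$$r_j=\int_0^\infty g_{\lfloor y\rfloor}(\theta_j)\Pr(A_j(y)>N)\,dy.$$

Let $\rho(a,y)$ and $m(a,y)$ interpolate $\rho_b(a)$ and $m_b(a)$ linearly in $b$, and let $M(y)=\sum_km(\theta_k,y)$. Because $m_b/b$ is nondecreasing in $b$, so is $M(y)/y$ in $y$. Define $y^*$ by $M(y^*)=N$. From $M(1)=K$ and $M(y)\le K(1+y)^2$, one gets $y^*>1$ and $y^*\ge\ell/2$.

Now keep $M$ and $y^*$ fixed, and let $\theta'$ be any vector that differs from $\theta$ at most in its first two coordinates. With probabilities evaluated at $\theta'$, put
$$e_j(y)=\Pr(A_j(y)>N)-\mathbb I\{y>y^*\}.$$
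Then
$$r_j(\theta')=\rho(\theta'_j,y^*)+\int_0^\infty g_{\lfloor y\rfloor}(\theta'_j)\,e_j(y)\,dy. \tag{7}$$

Fix $\varepsilon\in(0,1/2)$ and $L>0$, and let $W=[(1-\varepsilon)y^*,(1+\varepsilon)y^*]$. Outside $W$, one has $|M(y)-N|\ge\varepsilon N$. For $y\le L\ell$, one also has $|\mathbb EA_j(y)-M(y)|\le C(1+y)^2=o(N)$.

Bernstein's inequality (Vershynin 2018, theorem 2.8.1) states that a sum of $n$ independent centered variables with subexponential norms at most $\sigma$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/(n\sigma^2),t/\sigma\})$. Apply it with $n=K+1$, $\sigma=C(1+y)^2$, and $t=\varepsilon N/2$. For large $K$ and some $c'=c'(\varepsilon,L)>0$, this gives
$$|e_j(y)|\le2\exp\left(-\frac{c'K\ell^2}{(1+y)^2}\right)\qquad\text{if }y\le L\ell,\ y\notin W. \tag{8}$$

By (2), $g_{\lfloor y\rfloor}\le4/(1+y)^2$. In absolute value, the integral in (7) is therefore at most $C\varepsilon/\ell$ over $W$, at most $4/(L\ell)$ over $y>L\ell$, and at most $C/(\ell\sqrt{c'K})$ over the remaining set. Since $\varepsilon$ and $L$ are arbitrary,
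$$r_j(\theta')=\rho(\theta_j',y^*)+o(1/\ell)\qquad\text{uniformly in }j\text{ and }\theta'. \tag{9}$$

*Step 2: Maximizers lie in the region of concavity.* First apply (9) to the constant vector with entries $a=1/(2\ell)$. For $b=\lceil2\ell\rceil\leq 3\ell$, one has $m_b(a)\ge4\ell^2\tanh1>\ell^2$ and $\rho_b(a)\ge c/\ell$. Hence $\max Q\ge cK/\ell$. For the maximizers, (9) and $\rho(\cdot,y^*)\le4/y^*$ then imply
$$\ell/2\le y^*\le C\ell.$$

Lowering $\theta_1$ cannot lower $r_j$ for $j\ne1$. Since $\theta$ is a maximizer, lowering $\theta_1$ therefore cannot raise $r_1$. By (9),
$$\rho(\theta_1,y^*)\ge\max_{a\le\theta_1}\rho(a,y^*)-o(1/y^*). \tag{10}$$
Pass to a subsequence along which $y^*\to y_\infty\in[1,\infty]$.

If $y_\infty<\infty$, let $B=\lfloor y_\infty\rfloor$. Then $\rho(\cdot,y^*)$ converges uniformly to a convex combination of $\rho_B$ and $\rho_{B+1}$. By (10) and lemma 1(iii), $\limsup\theta_1\le\hat a_B<\bar a_{B+1}$.

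If $y_\infty=\infty$, let $f(u)=u/(1+e^{2u})$ and $f(\infty)=0$. Then $y^*\rho(a,y^*)\to f(u)$ whenever $ay^*\to u\in[0,\infty]$. For $u=\infty$, this follows from $\rho_b(a)\le ae^{-2ab}$. The derivative of $f$ has the sign of $1-u(1+\tanh u)$, so $f$ strictly decreases on $[2/3,\infty]$. By (10), $\limsup\theta_1y^*\le2/3$, whereas $\bar a_b>0.9/b$.

In either case, there are $\varepsilon_0\in(0,1/2)$ and $\eta\in(0,1)$ such that, for large $K$,
$$\theta_1\le\min\{0.6,\,C/\ell\},\qquad \theta_1\le(1-\eta)\bar a_b\ \text{ for all }b\le\lfloor(1+\varepsilon_0)y^*\rfloor+1. \tag{11}$$

From now on, fix $\varepsilon\le\varepsilon_0$ and let
$$\theta'=(\theta_1-\alpha,\ \theta_2+\alpha,\ \theta_3,\dots,\theta_K),\qquad0\le\alpha\le\theta_1-\theta_2.$$
Write $\partial$ for differentiation in $\alpha$, with $y^*$ held fixed. All bounds below are uniform in $\alpha$. By (11) and lemma 1(ii),
$$\partial^2\sum_j\rho(\theta'_j,y^*)\le-c\ell. \tag{12}$$
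The next two steps bound the second derivatives of the integrals in (7). Their integrands vanish for $y>N$, so one may differentiate under the integral sign.

*Step 3: Terms outside $W$, and terms with $j\le2$.* Let $a\le\theta_1$. The logarithmic derivative of (1) in $a$ is
$$\frac{b\tanh b\lambda-at}{1-a^2}.$$
In absolute value, it is at most $C(b+t/\ell)$, and its derivative is at most $C(b^2+t)$.

At most three summands of $A_j(y)$ depend on $\alpha$. For $i=1,2$, let $\Lambda_i$ be the $i$-th derivative in $\alpha$ of their joint probability mass function given $\xi$, divided by that function. The moment bounds for $D_b/b^2$ give
$$\mathbb E(\Lambda_i^2\mid\xi)^{1/2}\le C\ell^i(1+y/\ell)^4. \tag{13}$$
The exponential tails justify differentiating probabilities and moments term by term. Up to sign, $e_j(y)$ is the probability of an event, so the Cauchy–Schwarz inequality yields
$$|\partial^ie_j(y)|\le C\ell^i(1+y/\ell)^4\,|e_j(y)|^{1/2},\qquad i=0,1,2.$$

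By (2), $g_b$ is $a^2/2$ times a factor in $(0,1]$ whose logarithm has $i$-th derivative of absolute value at most $C(b+1)^i$. Hence $|\partial^ig_{\lfloor y\rfloor}(\theta_j')|\le C\ell^{i-2}(1+y/\ell)^2$ for $i=0,1,2$. Together, these bounds give
$$\left|\partial^2\big(g_{\lfloor y\rfloor}(\theta'_j)\,e_j(y)\big)\right|\le C(1+y/\ell)^6\,|e_j(y)|^{1/2}. \tag{14}$$

To handle large $y$, use (3) with $\cosh\gamma=e^{1/\ell^2}\cosh\lambda$. Then
$$\ell^{-2}=\int_\lambda^\gamma\tanh u\,du\le(\gamma^2-\lambda^2)/2.$$
Since $\lambda\le C/\ell$, this gives $\gamma-\lambda\ge c/\ell$, and so $\mathbb Ee^{-D_b(a)/\ell^2}\le2e^{-cb/\ell}$. For a sufficiently large constant $L$ and all $y>L\ell$, Markov's inequality gives
$$|e_j(y)|=\Pr(A_j(y)\le N)\le e^K\big(2e^{-c\lfloor y\rfloor/\ell}\big)^{K+1}\le e^{-cKy/\ell}.$$

Combine this with (8). The integral of (14) over $y\notin W$ is at most $\ell$ times a quantity that is exponentially small in $K$, so its sum over all $j$ is $o(\ell)$. For $j\in\{1,2\}$, the integral of (14) over $W$ is at most $C\varepsilon\ell$.

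*Step 4: Terms inside $W$ with $j\ge3$.* There are $K-2$ such terms, so (14) is too weak for them. I will show the one-sided bound
$$\partial^2e_j(y)\le C\ell^2/K\qquad\text{for }y\in W,\ j\ge3. \tag{15}$$

Write $y=b+\tau$. If $b=0$, then $A_j(y)$ does not depend on $\alpha$, because $D_0=0$ and $D_1=1$. Let $b\ge1$, condition on $\xi$, and write $A_j(y)=X+Z$, where
$$X=D_{b+\xi_1}(\theta'_1)+D_{b+\xi_2}(\theta'_2).$$
The variable $Z$ is independent of $X$, and its law does not depend on $\alpha$. Both have fixed parity.

Let $J$ count the strata $k\notin\{1,2,j\}$ with $b+\xi_k\ge2$. By lemma 1(i), each contributes an independent summand $2G_1$ to $Z$. Its level $b+\xi_k$ is at least $\max\{2,\ell/8\}$, so (11) gives $q_1\ge0.32$ and $1-q_1\le C/\ell^2$. For $|\omega|\le\pi$, the characteristic function of $G_1$ therefore has modulus
$$\left(1+\frac{4q_1\sin^2(\omega/2)}{(1-q_1)^2}\right)^{-1/2}\le(1+c\ell^4\omega^2)^{-1/2}.$$
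For $J\geq3$, Fourier inversion gives
$$\sup_t|\Pr(Z=t+2)-\Pr(Z=t)|\le\frac1\pi\int_0^\infty\frac{\omega\,d\omega}{(1+c\ell^4\omega^2)^{J/2}}\le\frac C{(J+1)\ell^4}. \tag{16}$$
For large $K$, $J\le2$ can occur only if $b=1$. In that case $\ell<8$, so the final bound in (16) holds trivially.

Let $\Psi(t)=\Pr(Z>N-t)$. This function is nondecreasing, and (16) bounds its second differences at spacing 2. Sum these differences, starting from whichever of 0 and 1 has the parity of $X$. For all $t\ge0$ of that parity,
$$\Psi(t)=\beta_0+\beta_1t+\psi(t),\qquad\beta_1\ge0,\qquad|\psi(t)|\le\frac{Ct^2}{(J+1)\ell^4},$$
where $\beta_0$, $\beta_1$, and $\psi$ do not depend on $\alpha$. Therefore
$$\partial^2\Pr(A_j(y)>N\mid\xi)=\beta_1\left(m''_{b+\xi_1}(\theta'_1)+m''_{b+\xi_2}(\theta'_2)\right)+\mathbb E(\Lambda_2\psi(X)\mid\xi)\le\frac{C\ell^2}{J+1}.$$
The first term is nonpositive by (11) and lemma 1(ii). The second is bounded by Cauchy–Schwarz, using (13) and $\mathbb E(X^4\mid\xi)\le C\ell^8$.

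If $b\ge2$, then $J=K-3$, and (15) follows. If $b=1$, the conditional derivative vanishes unless $\xi_1+\xi_2\ge1$. This event has probability at most $2\tau$ and is independent of $J$, which is binomial with parameters $(K-3,\tau)$. For $\tau>0$, one has $\mathbb E[(J+1)^{-1}]\le1/((K-2)\tau)$, and for $\tau=0$ the derivative is zero. So (15) holds in this case too.

*Step 5: Conclusion.* For $j\ge3$, the factor $g_{\lfloor y\rfloor}(\theta_j)$ lies in $[0,C/\ell^2]$ and does not depend on $\alpha$. By (15), the terms of step 4 contribute at most $C\varepsilon\ell$ in total. Together with (7), (12), and step 3, this gives
$$\partial^2Q(\theta')\le-c\ell+C\varepsilon\ell+o(\ell).$$
Choose $\varepsilon$ small and then $K$ large. Then $Q(\theta')$ is strictly concave in $\alpha$. By symmetry, it equals $\max Q$ at both ends of $[0,\theta_1-\theta_2]$. It must exceed $\max Q$ at the midpoint, a contradiction.

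### Proposition 3

**Preliminaries.** Put $n_k=Nw_k$, so that $p_k/\sqrt{n_k}=w_k\|p\|/\sqrt N$. Let $f(u)=u/(1+e^{2u})$ and $h(u)=\tanh(u)/u$, so that $\kappa=\max f\sqrt h$. As $b\to\infty$,
$$b\rho_b(a)-f(ab)\to0,\qquad m_b(a)/b^2-h(ab)\to0 \tag{17}$$
uniformly in $a\in[0,1]$. Indeed, for any fixed $U$, $\lambda/a\to1$ uniformly on $ab\le U$, and all four terms are at most $1/U$ on $ab>U$.

By (17) and lemma 1(ii), $f$ and $h$ are concave on $[0,2/3]$. Both decrease beyond $2/3$. For any $u_k\ge0$, truncating the $u_k$ at $2/3$ and applying Jensen's inequality gives
$$\Big(\sum_kw_kf(u_k)\Big)\Big(\sum_kw_kh(u_k)\Big)^{1/2}\le\kappa. \tag{18}$$
Since $h\ge1/4$ on $[0,2/3]$, one also has $\max f\le2\kappa$.

**Upper bound.** Fix $\varepsilon\in(0,1/2)$, a state, and the tie-breaking order. All error terms below are uniform in the latter two. Let $z$ be the largest number in $[0,2]$ with
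$$z^2\sum_kw_kh(z\theta_k\sqrt{n_k})\le1-\varepsilon.$$
Then $z\ge\sqrt{1-\varepsilon}$. Put $u_k=z\theta_k\sqrt{n_k}$ and $B_k=\lfloor z\sqrt{n_k}\rfloor$. Since $uf'(u)$ and $uh'(u)$ are bounded, replacing $B_k\theta_k$ by $u_k$ changes $f$ and $h$ by $o(1)$.

Because $\sqrt{n_k}$ is proportional to $p_k^{1/3}$, the levels in lemma 2 satisfy $b_i\le(b+1)\sqrt{n_i/n_k}$. For $b<B_k$, this implies $b_i\le B_i$. By (17) and the moment bounds,
$$\mathbb EA_{k,b}\le(1-\varepsilon+o(1))N+4n_k,\qquad\operatorname{Var}A_{k,b}\le\frac{C(b+1)^4N^2\max_iw_i}{n_k^2}.$$
Chebyshev's inequality and (2) give
$$\sum_{b<B_k}g_b(\theta_k)\Pr(A_{k,b}>N)\le\frac{CB_k^3\max_iw_i}{\varepsilon^2n_k^2}=o(n_k^{-1/2}).$$
The remaining terms in lemma 2 sum to at most $\rho_{B_k}(\theta_k)$. By (17),
$$R(\delta^*,s)\le\frac{\|p\|}{\sqrt N}\Big(\frac1z\sum_kw_kf(u_k)+o(1)\Big).$$
If $z=2$, the leading term in parentheses is at most $\kappa$. Otherwise the constraint on $z$ binds, and (18) bounds that term by $\kappa/\sqrt{1-\varepsilon}$. Now let $\varepsilon\to0$.

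**Lower bound.** Let $u^*>0$ attain $\kappa$. Put $\zeta=\sqrt{u^*\tanh u^*}$ and $\theta_k=\zeta/\sqrt{n_k}$. For $\nu>0$, consider
$$\phi(v)=\frac\zeta{1+e^{2v}}+\nu\,\frac{v\tanh v}{\zeta^2},\qquad v\geq 0.$$
The function $\phi'(v)\cosh^2v=-\zeta/2+\nu(v+\sinh v\cosh v)/\zeta^2$ is increasing. Choose $\nu$ so that it vanishes at $u^*$. Then $\phi\ge\phi(u^*)=\kappa+\nu$.

Take any procedure and let $v_k=\lambda_k|I_k|$. Under $\pi_\theta$, Wald's identity and the posterior mean of the sign give
$$\mathbb E(v_k\tanh v_k)=\lambda_k\,\mathbb E(I_k\operatorname{sign}\Delta_k)=\lambda_k\theta_k\,\mathbb EN_k.$$
Since $\lambda_k/\theta_k\to1$ uniformly and $\sum_kN_k=N$, it follows that $\sum_kw_k\mathbb E(v_k\tanh v_k)/\zeta^2=1+o(1)$, uniformly over procedures. By (5),
$$\int R(\delta,s)\,d\pi_\theta\ge\frac{\|p\|}{\sqrt N}\sum_kw_k\,\mathbb E\frac\zeta{1+e^{2v_k}}\ge\frac{\|p\|}{\sqrt N}\big(\kappa+\nu-\nu(1+o(1))\big).$$

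### Corollary 1

Let $R_1(n)$ be the maximal regret of the majority of $n$ votes in a single stratum. By proposition 1, the minimax regret with cell sizes $(N_k)$ is $\sum_kp_kR_1(N_k)$. The central limit theorem and Hoeffding's inequality give $\sqrt nR_1(n)\to\kappa_0$. Rounding the $n_k$ to integers shows that $R^F(N)\le(\kappa_0+o(1))\|p\|/\sqrt N$.

Conversely, for each small $\varepsilon>0$ there is $n_0$ such that $R_1(n)\ge(\kappa_0-\varepsilon)/\sqrt{n+n_0}$ for all $n\ge0$. By Hölder's inequality,
$$R^F(N)\ge\frac{(\kappa_0-\varepsilon)\|p\|}{\sqrt{N+Kn_0}}.$$
Since $K\le N/\min_kn_k=o(N)$, the claim follows from proposition 3.
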